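# A short proof that valued constraints with a tournament pair multimorphism are tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cooper and Jeavons proved that, over a fixed finite domain $D$, any finite set of cost functions sharing a *tournament pair multimorphism* defines an optimisation problem which can be solved in polynomial time. Their proof, and the later ones known to us, depend on structure theorems from universal algebra.

We give a short proof of the whole theorem, including non-symmetric pairs and infinite costs. The only result it quotes is that linear programs can be solved in polynomial time. We show directly that, for such cost functions of arity at most $r$, level $r+|D|-1$ of the Sherali–Adams hierarchy is exact. The argument is a single induction on the domain size, using a weighted form of a construction of Maróti. The degree of the resulting polynomial time bound depends on $r$ and $|D|$.

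**Keywords:** valued constraint satisfaction, tractability, tournament operation, multimorphism, linear programming.

## 1 Introduction

The **valued constraint satisfaction problem** (VCSP) asks for the minimum of a sum of cost functions, each depending on a few variables which range over a fixed finite set. Cohen, Cooper and Jeavons [4, Theorem 8.3] proved that it is tractable whenever the cost functions have a **tournament pair** as a multimorphism. This condition covers both submodular functions and Horn clauses.

The proof in [4] first uses Bulatov's algorithm for 2-semilattices [3] to reduce to symmetric pairs. It then constructs a majority polymorphism and enforces local consistency. Finally, it analyses the modular decompositions of the domains, reorders them, and calls an algorithm for submodular function minimisation.

The simplest later proof we know is due to Thapper and Živný [12]. They show that the third level of the Sherali–Adams hierarchy [11] is exact for a much larger class of problems. Their deduction is short, but it rests on the bounded width theorem of Barto and Kozik [2] and on Barto's collapse of the width hierarchy [1]. Substituting the results of [3] for these would still leave a substantial structure theory underneath.

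The theorem also follows from the reduction of Kolmogorov, Krokhin and Rolínek [7] from optimisation to feasibility. This must be combined with a separate theorem on feasibility, such as that of [3] or the recent general result of Zhuk [13]. More direct arguments are available when all costs are finite [8].

The proof given here needs no result on feasibility, bounded width or submodularity, and it treats all tournament pairs at once. We take an optimal solution of a linear relaxation which uses as few values as possible, and suppose that some variable is still undecided. If some undecided variable has a value which is neutral for the tournament operation, we combine the solution with itself, which squares the probability of that value. If not, multiplication by any value shrinks every undecided domain, and induction supplies a relabelling which discards a value at no extra cost. Both cases contradict the choice of solution.

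Two ideas are borrowed. Applying polymorphisms to independent samples from a solution of a linear program is a technique of [8, 12]. The auxiliary instance whose variables are variable–value pairs comes from Maróti's work on feasibility problems [10], which also appears in [9, Section 4]. So does the device of fixing one variable to obtain a non-surjective map. What we add is to weight the auxiliary instance by the solution being rounded, and to choose the fixed value by averaging. This lets the induction run on the relaxation itself.

The paper is arranged as follows. Section 2 recalls the definitions. Section 3 describes the relaxation, and Section 4 the auxiliary instance. Section 5 contains the induction and deduces tractability. Section 6 gives two examples, and Section 7 discusses the limits of the method.

## 2 Valued constraints and tournament pairs

Throughout, $D$ is a fixed finite set, $\overline{\mathbb R}_+$ is the set of non-negative reals together with $\infty$, and $0\cdot\infty=0$. Operations act on tuples and assignments coordinatewise.

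**Definition 2.1** A **cost function** of arity $m$ is a map $\phi:D^m\to\overline{\mathbb R}_+$. An **instance** $\mathcal P=\langle V,D,C\rangle$ has a finite set $V$ of variables and a finite list $C$ of **valued constraints** $\langle\sigma,\phi\rangle$. Here $\phi$ is a cost function, and the **scope** $\sigma$ is a tuple of variables whose length is the arity of $\phi$. The cost of an **assignment** $s:V\to D$ is

$$\mathrm{Cost}_{\mathcal P}(s)=\sum_{\langle\sigma,\phi\rangle\in C}\phi(s(\sigma)).$$

We write $\mathrm{VCSP}(\Gamma)$ for the problem of finding an assignment of least cost in an instance whose cost functions belong to $\Gamma$. As in [4], a set of cost functions is **tractable** if $\mathrm{VCSP}(\Gamma)$ has a polynomial-time algorithm for each of its finite subsets $\Gamma$.

**Definition 2.2** Let $f,g:D^2\to D$. The pair $\langle f,g\rangle$ is a **multimorphism** of an $m$-ary cost function $\phi$ if

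$$\phi(f(x,y))+\phi(g(x,y))\le\phi(x)+\phi(y)\qquad\text{for all }x,y\in D^m. \tag{1}$$

The set of all such cost functions, of all arities, is denoted by $\mathrm{Imp}(f,g)$.

Note that $\mathrm{Imp}(f,g)$ is closed under multiplication by positive reals.

**Definition 2.3** An operation $f:D^2\to D$ is **conservative** if $f(a,b)\in\{a,b\}$ for all $a,b\in D$. It is a **tournament operation** if it is also commutative. A **tournament pair** consists of any two tournament operations.

For $A\subseteq D$, write $f(a,A)=\{f(a,c):c\in A\}$. If $f$ is conservative and $a\in A$, then $f(a,A)\subseteq A$.

**Lemma 2.4** *Let $f$ be a tournament operation, let $a\in A\subseteq D$, and suppose that $f(a,A)=A$. Then, for $c,c'\in A$, we have $f(c,c')=a$ if and only if $c=c'=a$.*

**Proof:** Each $c\in A\setminus\{a\}$ equals $f(a,c'')$ for some $c''\in A$, and conservativity forces $c''=c$. Hence $f(c,a)=f(a,c)=c$ for every $c\in A$. Now if $f(c,c')=a$, then one of $c,c'$ is $a$, and so the other equals $f(c,c')=a$. The converse is immediate. ∎

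## 3 Local distributions

From now on $r\ge1$ is an upper bound on the arities of the cost functions in an instance $\mathcal P=\langle V,D,C\rangle$.

**Definition 3.1** A **$k$-local distribution** on $V$ is a family $\lambda=(\lambda_S)$, indexed by the sets $S\subseteq V$ with $|S|\le k$. Each $\lambda_S$ is a probability distribution on the maps $S\to D$, and $\lambda_T$ is the marginal of $\lambda_S$ whenever $T\subseteq S$.

We write $\lambda_v$ for the distribution of the value of a variable $v$, and $\lambda_\sigma$ for $\lambda_S$, where $S$ is the set of variables in $\sigma$. The **support** of $\lambda$ at $v$ is $\mathrm{supp}_v\lambda=\{a\in D:\lambda_v(a)>0\}$. For $k\ge r$, the **cost** of $\lambda$ is

$$\mathrm{Cost}_{\mathcal P}(\lambda)=\sum_{\langle\sigma,\phi\rangle\in C}\ \sum_x\lambda_\sigma(x)\,\phi(x(\sigma)).$$

We identify assignments with the local distributions whose supports are all singletons. The two notions of cost then agree.

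The cost of $\lambda$ is finite exactly when $\lambda_\sigma(x)=0$ for every constraint $\langle\sigma,\phi\rangle$ and every $x$ with $\phi(x(\sigma))=\infty$. The $k$-local distributions of finite cost therefore form a compact polytope, possibly empty, on which the cost is linear. Minimising the cost over this polytope is the level-$k$ **Sherali–Adams relaxation** of $\mathcal P$.

**Definition 3.2** Let $\lambda$ be $k$-local and let $\mu$ be $j$-local, with $j\le k$.

- For $f:D^2\to D$, the **product** $f(\lambda,\mu)$ is the $j$-local distribution whose component on $S$ is the law of $f(x,y)$, where $x\sim\lambda_S$ and $y\sim\mu_S$ are independent.
- For $k\ge2$ and $b\in\mathrm{supp}_v\lambda$, the **conditioning** $\lambda^{v=b}$ is the $(k-1)$-local distribution whose component on $S$ is the law of $x|_S$, where $x\sim\lambda_{S\cup\{v\}}$ is conditioned on $x(v)=b$.

Both constructions commute with restriction to a subset of $S$, so they do give local distributions. The supports of $\lambda^{v=b}$ are contained in those of $\lambda$, and its support at $v$ is $\{b\}$.

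**Lemma 3.3** *Let $\mathcal P$ be an instance of $\mathrm{VCSP}(\mathrm{Imp}(f,g))$, and let $\lambda$ be $k$-local, with $k\ge r$.*

1. $\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda))+\mathrm{Cost}_{\mathcal P}(g(\lambda,\lambda))\le2\,\mathrm{Cost}_{\mathcal P}(\lambda)$.
2. *If $k>r$, then for each variable $v$ there is some $b\in\mathrm{supp}_v\lambda$ with* $\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda^{v=b}))\le\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda))$.

**Proof:** For the first part, take the expectation of (1) over two independent samples from $\lambda_\sigma$, and sum over the constraints.

For the second, we have $\lambda_\sigma=\sum_b\lambda_v(b)\,(\lambda^{v=b})_\sigma$ for each scope $\sigma$, where $b$ ranges over $\mathrm{supp}_v\lambda$. The product is linear in its second argument, so

$$\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda))=\sum_b\lambda_v(b)\,\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda^{v=b})).$$

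At least one of the costs on the right is no greater than their weighted average. ∎

## 4 The instance of relabellings

Let $\lambda$ be a $k$-local distribution on $V$, with $k\ge r$, and put

$$W=\{(u,a):u\in V,\ a\in\mathrm{supp}_u\lambda\}.$$

A map $h:W\to D$ can be read as an instruction to replace the value $a$ of the variable $u$ by $h(u,a)$. It gives a $k$-local distribution $h(\lambda)$, whose component on $S$ is the law of the map $u\mapsto h(u,x(u))$ for $x\sim\lambda_S$. Its support at $u$ is $\{h(u,a):a\in\mathrm{supp}_u\lambda\}$.

Finding the cheapest such relabelling is itself a VCSP. The following is a weighted form of Maróti's construction [10].

**Definition 4.1** The instance $\mathcal P_\lambda$ has variable set $W$. For each constraint $\langle\sigma,\phi\rangle$ of $\mathcal P$, with $\sigma=\langle u_1,\dots,u_m\rangle$, and each $x$ with $\lambda_\sigma(x)>0$, it has a constraint with scope

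$$\langle(u_1,x(u_1)),\dots,(u_m,x(u_m))\rangle$$

and cost function $\lambda_\sigma(x)\cdot\phi$.

If the cost functions of $\mathcal P$ lie in $\mathrm{Imp}(f,g)$ and have arity at most $r$, then the same holds for $\mathcal P_\lambda$.

**Lemma 4.2** *With this notation, the following hold.*

1. *Every $h:W\to D$ satisfies $\mathrm{Cost}_{\mathcal P_\lambda}(h)=\mathrm{Cost}_{\mathcal P}(h(\lambda))$.*
2. *Let $f:D^2\to D$, and let $\mu$ be a $j$-local distribution on $V$, with $r\le j\le k$. Then there is a $j$-local distribution $\widehat\mu$ on $W$ such that*

$$\mathrm{supp}_{(u,a)}\widehat\mu=f(a,\mathrm{supp}_u\mu)\ \text{ for all }(u,a)\in W,\qquad\mathrm{Cost}_{\mathcal P_\lambda}(\widehat\mu)=\mathrm{Cost}_{\mathcal P}(f(\lambda,\mu)).$$

**Proof:** In the first part, both sides are by definition

$$\sum_{\langle\sigma,\phi\rangle\in C}\sum_x\lambda_\sigma(x)\,\phi\big(h(u_1,x(u_1)),\dots,h(u_m,x(u_m))\big).$$

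For the second, let $T\subseteq W$ with $|T|\le j$, and let $S$ be the set of first coordinates of its elements, so that $|S|\le j$. Define $\widehat\mu_T$ to be the law of the map

$$(u,a)\mapsto f(a,y(u)),\qquad\text{where }y\sim\mu_S.$$

These laws have consistent marginals because the $\mu_S$ do, and their supports are as stated. Both costs are equal to

$$\sum_{\langle\sigma,\phi\rangle\in C}\sum_{x,y}\lambda_\sigma(x)\,\mu_\sigma(y)\,\phi\big(f(x(\sigma),y(\sigma))\big).\qquad∎$$

## 5 Tournament pairs give exact relaxations

We first show that a local distribution of sufficiently high level can be rounded to an assignment without increasing its cost.

**Theorem 5.1** *Let $\langle f,g\rangle$ be a tournament pair, and let $\mathcal P$ be an instance whose cost functions lie in $\mathrm{Imp}(f,g)$ and have arity at most $r$. Let $\nu$ be a $k$-local distribution whose supports have size at most $d$, where $k\ge r+d-1$. Then there is an assignment $s$ such that $s(v)\in\mathrm{supp}_v\nu$ for all $v$, and $\mathrm{Cost}_{\mathcal P}(s)\le\mathrm{Cost}_{\mathcal P}(\nu)$.*

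**Proof:** We use induction on $d$, for all $\mathcal P$ and $k$ simultaneously. If $d=1$, then $\nu$ is an assignment. If $\nu$ has infinite cost, then any choice of values from its supports will do. So assume that $d\ge2$ and that $\nu$ has finite cost.

Among the $k$-local distributions whose supports are contained in those of $\nu$, the cost attains a finite minimum $\alpha\le\mathrm{Cost}_{\mathcal P}(\nu)$. Choose a minimiser $\lambda$ for which $\sum_v|\mathrm{supp}_v\lambda|$ is least, and put $D_v=\mathrm{supp}_v\lambda$. It suffices to show that every $D_v$ is a singleton, since we can then take $s=\lambda$.

Call a $k$-local distribution $\mu$ *confined* if $\mathrm{supp}_v\mu\subseteq D_v$ for all $v$. Call it *good* if it is confined and has cost at most $\alpha$. The good distributions form a compact set containing $\lambda$. By the choice of $\lambda$:

$$\text{every confined }\mu\text{ costs at least }\alpha,\text{ and every good }\mu\text{ has }\mathrm{supp}_v\mu=D_v\text{ for all }v. \tag{2}$$

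**Stage 1:** *If $\mu$ is good, then so is $f(\mu,\mu)$.*

Since $f$ and $g$ are conservative, $f(\mu,\mu)$ and $g(\mu,\mu)$ are both confined, so each costs at least $\alpha$. By Lemma 3.3(1), their costs sum to at most $2\alpha$. Hence each costs exactly $\alpha$.

**Stage 2:** *If $|D_u|>1$ and $a\in D_u$, then $f(a,D_u)$ is a proper subset of $D_u$.*

Suppose instead that $f(a,D_u)=D_u$. By compactness, choose a good $\mu$ for which $p=\mu_u(a)$ is least. By (2), $0<p<1$. By Lemma 2.4, the distribution $f(\mu,\mu)$ gives the value $a$ at $u$ with probability $p^2<p$. It is good by Stage 1, which contradicts the choice of $\mu$.

**Stage 3:** *Every $D_v$ is a singleton.*

Suppose that $|D_v|>1$. Since $k>r$, Lemma 3.3(2) and Stage 1 provide $b\in D_v$ such that $\mu=\lambda^{v=b}$ satisfies

$$\mathrm{Cost}_{\mathcal P}(f(\lambda,\mu))\le\mathrm{Cost}_{\mathcal P}(f(\lambda,\lambda))\le\alpha.$$

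Lemma 4.2(2) turns $\mu$ into a $(k-1)$-local distribution $\widehat\mu$ for $\mathcal P_\lambda$, of cost at most $\alpha$. Its support at $(u,a)$ is contained in $f(a,D_u)$. This set has at most $d-1$ elements, by Stage 2 if $|D_u|>1$, and because $d\ge2$ otherwise.

As $k-1\ge r+(d-1)-1$, the inductive hypothesis applies to $\mathcal P_\lambda$ and $\widehat\mu$. It gives an assignment $h$ for $\mathcal P_\lambda$ with

$$\mathrm{Cost}_{\mathcal P_\lambda}(h)\le\alpha\qquad\text{and}\qquad h(u,a)\in f(a,\mathrm{supp}_u\mu)\subseteq D_u\ \text{ for all }(u,a)\in W.$$

By Lemma 4.2(1), $h(\lambda)$ is good. Note that $h(\lambda)$ is $k$-local, although $\mu$ was only $(k-1)$-local.

However, $\mathrm{supp}_v\mu=\{b\}$, so $h(v,a)=f(a,b)=f(b,a)$ for all $a\in D_v$. The support of $h(\lambda)$ at $v$ is therefore $f(b,D_v)$, which is a proper subset of $D_v$ by Stage 2. This contradicts (2). ∎

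We can now deduce the theorem of Cohen, Cooper and Jeavons. We use the fact that an optimal solution of a linear program with rational data can be found, or infeasibility detected, in polynomial time [6].

**Theorem 5.2** *For every tournament pair $\langle f,g\rangle$ on a finite set $D$, the set $\mathrm{Imp}(f,g)$ is tractable.*

**Proof:** Let $\Gamma\subseteq\mathrm{Imp}(f,g)$ be finite, with arities at most $r$, and put $k=r+|D|-1$. Let $\mathcal P$ be an instance of $\mathrm{VCSP}(\Gamma)$. We take the finite costs to be rational; Remark 5.3 reduces real costs to this case.

Since $k$ is constant, the level-$k$ relaxation of $\mathcal P$ has polynomial size, and we solve it. If it is infeasible, then all assignments have infinite cost, and we return any one. Otherwise let $\alpha$ be its optimal value. Assignments are local distributions, so none costs less than $\alpha$.

Now treat the variables in turn. For each $v$, find a value $a$ such that adding the equation $\lambda_v(a)=1$ leaves the optimal value equal to $\alpha$, and keep this equation. To see that such a value exists, apply Theorem 5.1, with $d=|D|$, to an optimal solution of the current program. This gives an assignment $s$ of cost $\alpha$ which respects all the earlier equations, so $a=s(v)$ works.

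After at most $|V||D|+1$ linear programs, the equations specify an assignment of cost $\alpha$. ∎

**Remark 5.3** The definitions in [4] allow irrational costs. In that case we assume, as is needed even to compare two assignments, that costs can be added, subtracted and compared. They can then be replaced by rationals, in the spirit of [5], as follows.

Let $c=(c_1,\dots,c_q)$ list the finite values taken by the functions in $\Gamma$, and put $N=\max(|C|,2)$. As $q$ is constant, we can find the sign of $z\cdot c$ for every $z\in\{-N,\dots,N\}^q$ in polynomial time. For each such $z$, impose on an unknown vector $c'$ the condition $z\cdot c'\ge1$, $z\cdot c'=0$ or $z\cdot c'\le-1$, according to this sign. A large multiple of $c$ satisfies these conditions, so linear programming finds a rational solution $c'$ of polynomial size.

Replacing each $c_i$ by $c'_i$ preserves all these signs. It therefore preserves non-negativity, inequality (1), and the order of the assignments of $\mathcal P$ by cost.

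## 6 Examples

The first example shows how the proof shortens in the two classical cases.

**Example 6.1** Let $f=\min$ for some total order on $D$. Taking $g=\max$ gives the submodular functions, and taking $g=\min$ gives a class containing the Horn clauses.

The largest element $a$ of any non-empty $A\subseteq D$ satisfies $f(a,A)=A$. Stage 2 therefore already shows that every $D_v$ is a singleton. Stages 1 and 2 need only $k\ge r$, so level $r$ is exact for these classes, as is well known [8]. □

The second shows that level $r$ is not enough in general. It uses a cost function from [4, Example 9.1].

**Example 6.2** Let $D=\mathbb Z_3$, and let $f$ and $g$ be the tournament operations with $f(a,a+1)=a+1$ and $g(a,a+1)=a$. Let $\pi(x,y)$ be $0$ if $y=x+1$, and $\infty$ otherwise. Adding 1 commutes with both operations, so $\pi\in\mathrm{Imp}(f,g)$.

Place $\pi$ on each arc of a directed cycle of length 4. Every assignment has infinite cost. Yet there is a 2-local distribution of cost 0: on each arc take the uniform distribution on the three permitted pairs, and on each pair of opposite variables take the uniform distribution on $D^2$.

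Here $f(a,D)=\{a,a+1\}$, so a variable with support $D$ has no neutral value. It is Stage 3, with its use of an extra level, which deals with such variables. □

## 7 Conclusion

We have derived the tractability of every tournament pair over a fixed finite domain from linear programming and one induction. The operation $g$ enters only in Stage 1, so the same proof works when $g$ is merely conservative.

The price of this simplicity is that the level of the relaxation grows with $|D|$. This does not affect the theorem of [4], in which $D$ is fixed, but it does not give an efficient algorithm for large domains. By [12], a level independent of $|D|$ suffices, and the hypothesis can be weakened to the presence of a tournament operation in the support of some fractional polymorphism. We have not reproved these stronger statements. It would be interesting to know whether either has an equally elementary proof.
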